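# OPTIMAL BAYESIAN OPTIMIZATION WITH STEREOGRAPHIC FUNCTIONS UNDER ANY GAUSSIAN PRIOR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bayesian optimization of a stereographic function, with priced queries and a quadratic terminal reward, reduces to a rank-constrained design problem. Anonymous (2026) solve that problem when the expensive direction is an eigenvector of the prior, and suspect that it has no closed form otherwise. We solve it for every Gaussian prior and every budget. We add one coordinate and give it a negative sign, which turns both the cost and the reward into sums over the eigenvalues of a single matrix. Every optimal design is water-filling on those eigenvalues and is given by an explicit formula in three scalars. The optimal value is a max-inf over the same scalars. This yields a deterministic algorithm that attains a fraction $1-\epsilon$ of the optimal gain in time polynomial in the dimension, the number of queries and $1/\epsilon$. The qualitative conclusion also changes: for generic priors and budgets every optimal schedule pays to probe the expensive direction, and avoiding it can lose an unbounded factor.

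## 1 INTRODUCTION

Optimal policies for Bayesian optimization are known in very few models. Anonymous (2026) give one in which the function is linear on a sphere, queries carry a surcharge along a known direction $c$, and the reward ignores the component of the posterior mean along $c$. They show that a fixed schedule is optimal. They then compute that schedule under the assumption that the prior precision commutes with the reward matrix.

That assumption makes the expensive coordinate independent of all the others, so it holds only on a set of priors of measure zero. Under any other prior, an expensive query is informative about the rewarded coordinates. The learner must then balance two resources, the number of queries and the surcharge, under a rank constraint and with no common eigenbasis. Anonymous (2026, Section 6) leave this case open. Our contributions are as follows:

- **One extra coordinate diagonalizes the problem** (Section 4.1). Cost and reward become the trace of a matrix of order $n+1$ and the trace of its inverse.
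- **Every optimal design is water-filling on the lifted spectrum** (Section 4.3). Theorem 3 gives the design and its exact value, with no assumption on the prior beyond positive definiteness.
- **The expensive direction is usually worth paying for** (Corollary 4). This reverses the conclusion of the commuting case.
- **The nonconvex problem can be solved globally** (Section 4.4). A one-dimensional sweep and two bisections give any prescribed relative accuracy in polynomial time.

## 2 RELATED WORK

**Bayesian optimization on the sphere.** Doumont et al. (2026) use stereographic linear models as surrogates, and Wycoff (2026) studies their one-step acquisition problems. The priced model, the non-adaptivity of its optimal policy and the reduction to an information matrix are due to Anonymous (2026). We remove the commuting hypothesis from their Propositions 4 and 5.

**Exact spectral design.** When the criterion depends only on the eigenvalues of the posterior precision, exact designs on the sphere are known for every prior. See the frame completion results of Massey et al. (2013) and Fickus et al. (2014), and the algorithm of Kleywegt et al. (2026). Our criterion is not of that kind, and those results have no direction-dependent price.

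**Weighted criteria.** Chaloner (1984) develops the theory of Bayesian designs for a weighted trace, and Katselis et al. (2013) study weighted criteria for training sequences. With at least $n$ queries the rank constraint is vacuous, so our problem is convex and could already be solved numerically. In that range our contribution is the formula. With fewer queries we know of neither an earlier formula nor an earlier polynomial-time approximation scheme for the general problem.

**Tools.** We use secular equations (Golub, 1973), indefinite inner products and definite pencils (Kovač-Striko & Veselić, 1995; Gohberg et al., 2005), the spectral shift function (Krein, 1953), and the single-crossing argument of Karlin & Novikoff (1963).

## 3 PROBLEM SETUP

**Notation.** We write $\succeq$ for the Loewner order and $t_+=\max(t,0)$. Throughout, $n\ge2$, $c\neq0$, $\hat c=c/\|c\|$ and $\Pi=I-\hat c\hat c^\top$.

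### 3.1 Functions, costs, and the terminal reward

A query is a unit vector $m\in\mathbb R^n$, the stereographic image of an input in $\mathbb R^{n-1}$. It returns $m^\top z$ plus independent Gaussian noise of variance $\sigma^2$, and it costs $\kappa+(c^\top m)^2$ with $\kappa>0$. The total budget is $B\ge\kappa$. The one point missed by the projection does not matter, since $m$ and $-m$ are equivalent queries.

The prior on $z$ is Gaussian with mean $\mu^{(0)}$ and an arbitrary precision $\Lambda^{(0)}\succ0$. The reward is $\mu^\top P\mu$, where $\mu$ is the final posterior mean, $P=p\Pi$ and $p>0$. This is the terminal value in the Bellman equation of Anonymous (2026).

### 3.2 From policies to information matrices

Put $\Lambda=\sigma^2\Lambda^{(0)}$. For $M\succeq0$ define the *gain* and the *expensive weight*

$$g(M)=\operatorname{tr}(\Pi\Lambda^{-1})-\operatorname{tr}\big(\Pi(\Lambda+M)^{-1}\big),\qquad a(M)=\hat c^\top M\hat c .$$

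The gain is concave and nondecreasing in $M$. For an integer $1\le T\le B/\kappa$, let $b_T=(B-\kappa T)/\|c\|^2$ and

$$\mathcal M_T=\{M\succeq0:\ \operatorname{rank}M\le T,\ \operatorname{tr}M\le T,\ a(M)\le b_T\},\qquad g_T=\max_{\mathcal M_T}g. \tag{1}$$

The next statement is the reduction of Anonymous (2026), with the trace constraint relaxed to an inequality. All proofs are in Appendix B.

**Proposition 1.** *The largest expected reward of any adaptive policy is $\mu^{(0)\top}P\mu^{(0)}+p\sigma^2\max_T g_T$. Any $M\in\mathcal M_T$ can be converted into a fixed affordable schedule of $T$ queries with gain at least $g(M)$.*

Write

$$\Lambda=S+\lambda(\hat c-h)(\hat c-h)^\top,\qquad \lambda=\hat c^\top\Lambda\hat c,\qquad h=-\Pi\Lambda\hat c/\lambda .$$

The Schur complement $S$ is positive definite on $\hat c^\perp$, where its inverse is $\Pi\Lambda^{-1}\Pi$. Let $s_1\le\dots\le s_{n-1}$ be its eigenvalues there, with orthonormal eigenvectors $q_j$, and put $h_j=q_j^\top h$. The commuting case is $h=0$.

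If $M\hat c=0$, then $g(M)=\operatorname{tr}S^{-1}-\operatorname{tr}(S+M)^{-1}$. In particular,

$$g_T\ge g(q_1q_1^\top)=\frac1{s_1(s_1+1)}>0. \tag{2}$$

It also follows that for $b_T=0$, problem (1) is unweighted A-optimal design with prior $S$. Kleywegt et al. (2026, Theorem 1.2) solve that problem in $O(n^3+Tn)$ operations.

## 4 THE OPTIMAL DESIGN

Fix $T$ with $b:=b_T>0$, and let $r=\min(T,n-1)$.

### 4.1 Lifting to one more dimension

Extend $\mathbb R^n$ by a new orthogonal unit vector $e$, padding vectors and matrices with zeros. For $\tau>0$ and $\nu\ge0$, set $\rho=1/(1+\nu)$ and

$$W=I_n+\nu\hat c\hat c^\top,\qquad H=\Lambda+\tau(\hat c-e)(\hat c-e)^\top,\qquad J=\Pi+\rho(\hat c\hat c^\top-ee^\top).$$

The new coordinate is a noisy copy of the expensive one, and $\tau$ is the precision of the copy. The scalar $\nu$ is an exchange rate between the two resources, since $\operatorname{tr}(WM)=\operatorname{tr}M+\nu a(M)$.

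The matrix $H$ is positive definite, and $J$ is invertible with exactly one negative eigenvalue. Hence there are numbers $\alpha_0>0$ and $0<\alpha_1\le\dots\le\alpha_n$, and an *eigenbasis* $x_0,\dots,x_n$, such that

$$H=\sum_{j=0}^n\alpha_jx_jx_j^\top,\qquad J=\sum_{j=1}^nx_jx_j^\top-x_0x_0^\top. \tag{3}$$

Explicitly, $-\alpha_0,\alpha_1,\dots,\alpha_n$ are the eigenvalues of the symmetric matrix $H^{1/2}J^{-1}H^{1/2}$. If $v_j$ are corresponding orthonormal eigenvectors, then $x_j=H^{1/2}v_j/\sqrt{\alpha_j}$. Appendix A shows that

$$\sum_{j=1}^n\alpha_j-\alpha_0=\operatorname{tr}(W\Lambda),\qquad \sum_{j=1}^n\frac1{\alpha_j}-\frac1{\alpha_0}=\operatorname{tr}(\Pi\Lambda^{-1})-\frac\rho\tau. \tag{4}$$

The same identities hold for $\Lambda+M$. Both the cost and the gain of a design can therefore be read from how it moves the $\alpha_j$.

### 4.2 An explicit family of designs

Given a *level* $\ell>0$ and a set $\mathcal I\subseteq\{1,\dots,n\}$, define

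$$K_{\mathcal I}=\sum_{j\in\mathcal I}(\ell-\alpha_j)x_jx_j^\top-(\ell+\alpha_0)x_0x_0^\top,\qquad F_{\mathcal I}=K_{\mathcal I}-\frac{K_{\mathcal I}ee^\top K_{\mathcal I}}{e^\top K_{\mathcal I}e}. \tag{5}$$

By (3), the denominator is at most $\ell\,e^\top Je=-\rho\ell<0$. Since $F_{\mathcal I}e=0$, we regard $F_{\mathcal I}$ as an $n\times n$ matrix. Define also

$$V(\ell,\tau,\nu)=\alpha_0-\alpha_1+\sum_{j=2}^r(\ell-\alpha_j)_+,\qquad \Gamma(\ell,\tau,\nu)=\frac1{\alpha_1}-\frac1{\alpha_0}+\sum_{j=2}^r\Big(\frac1{\alpha_j}-\frac1\ell\Big)_+ . \tag{6}$$

**Proposition 2.** *Suppose $\alpha_0\ge\alpha_1$. Let $\mathcal I=\{2\le j\le r:\alpha_j<\ell\}$ and*

$$u=x_1-\frac{e^\top x_1}{e^\top K_{\mathcal I}e}K_{\mathcal I}e,\qquad M=F_{\mathcal I}+\big(V-\operatorname{tr}(WF_{\mathcal I})\big)_+\frac{uu^\top}{u^\top Wu}. \tag{7}$$

*Then $M\succeq0$, $\operatorname{rank}M\le r$, $\operatorname{tr}(WM)=V$ and $g(M)=\Gamma$.*

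### 4.3 Water-filling on the lifted spectrum

The parameters at which (7) spends exactly the combined budget form the set

$$\mathcal C_\ell=\{(\tau,\nu):\ \alpha_0\ge\alpha_1,\ V(\ell,\tau,\nu)=T+\nu b\}.$$

Call $\ell$ *admissible* if $\mathcal C_\ell$ contains a point for every $\nu\ge0$. The function $V$ is nondecreasing in $\tau$, so such a point is found by solving one monotone scalar equation.

**Theorem 3 (Optimal design for every prior).** *For every $\Lambda\succ0$, integer $T\ge1$ and $b>0$,*

$$g_T=\max_{\ell\ \mathrm{admissible}}\ \ \inf_{(\tau,\nu)\in\mathcal C_\ell}\ \Gamma(\ell,\tau,\nu). \tag{8}$$

*Moreover, let $M^\star$ be any maximizer in (1). There are parameters $(\ell,\tau,\nu)$ attaining both the maximum and the infimum in (8), and an eigenbasis for them, such that*

$$M^\star=F_{\mathcal I},\qquad \mathcal I=\{1\le j\le r:\alpha_j<\ell\}. \tag{9}$$

*These parameters satisfy $\operatorname{tr}M^\star=T$ and $\nu\,(a(M^\star)-b)=0$. Replacing $\Lambda$ by $\Lambda+M^\star$ raises $\alpha_0$ and every $\alpha_j$ with $j\in\mathcal I$ to $\ell$, and leaves the others unchanged.*

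**Interpreting the solution.** Think of $n$ ordinary vessels with floors $\alpha_1,\dots,\alpha_n$, and one more with floor $\alpha_0$ whose contents count negatively in both cost and gain. The optimal design brings the negative vessel, and those of the $r$ lowest ordinary vessels whose floors lie below $\ell$, to the common level $\ell$. Section 5 shows how this reduces to ordinary water-filling when $h=0$.

**Corollary 4 (Paying the surcharge).** *Suppose the $s_j$ are distinct, every $h_j\ne0$, and $B/\kappa$ is not an integer. Then every optimal schedule contains a query with $c^\top m\ne0$. Over all instances, the ratio of the optimal gain to the best gain of a schedule orthogonal to $c$ is unbounded.*

### 4.4 Computing the query sequence

The outer maximum in (8) needs only a coarse search. Let

$$\Psi(\ell)=\sum_{j=1}^{r-1}\Big(\frac1{s_j}-\frac1\ell\Big)_+ .$$

We prove that the level $\ell^\star$ of an optimal design satisfies $\Psi(\ell^\star)\le g_T$, and that a lower level $\ell$ loses at most $\Psi(\ell^\star)-\Psi(\ell)$. A geometric grid in $\Psi$ therefore suffices.

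Let $L\ge2$ be an upper bound on $n$, $B/\kappa$, $1/\epsilon$, $\|\Lambda\|$ and $\|\Lambda^{-1}\|$, and on $b_T$ and $1/b_T$ whenever $b_T>0$.

**Algorithm 1.** Perturb the prior slightly so that the $s_j$ are distinct and the $h_j$ are nonzero. Treat $b_T=0$ as in Section 3.2. For each other $T$:

1. Form a grid of levels, consisting of $s_1$ and the solutions of $\Psi(\ell)=\epsilon L^{-3}(1+\epsilon)^i$ for $i=0,1,\dots$, as long as they exist.
2. For each level, let $M(\nu)$ be the design (7), with $\tau$ found by bisection from $V=T+\nu b$.
3. Put $\nu_1=T/(\epsilon b)$. Take $\nu=0$ if $a(M(0))\le b$. Otherwise take $\nu=\nu_1$ if $a(M(\nu_1))\ge b$. Otherwise bisect on $[0,\nu_1]$ for $a(M(\nu))=b$.
4. Scale $M(\nu)$ down, if necessary, until it lies in $\mathcal M_T$.

Convert the candidate of largest gain into queries by Proposition 1.

**Theorem 5.** *Let $0<\epsilon<1$. Algorithm 1, run with a small constant multiple of $\epsilon$, returns an affordable schedule with gain at least $(1-\epsilon)\max_Tg_T$. It uses $O\big((B/\kappa)\,n^3\epsilon^{-1}\log^3L\big)$ real arithmetic operations, where a symmetric eigendecomposition is counted as $O(n^3)$.*

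## 5 EXAMPLES

**The commuting case.** If $h=0$, the plane spanned by $\hat c$ and $e$ splits off, with eigenvalues $-\alpha_0$ and $\alpha_0+\lambda/\rho$. The other floors are the $s_j$. Take $\nu=0$ and choose $\tau$ so that $\alpha_0=\ell$. The floor $\ell+\lambda$ then lies above the water, and the $x_0$ term cancels in (5). Formula (9) becomes $\sum_{j\le r}(\ell-s_j)_+q_jq_j^\top$, which is the design of Anonymous (2026).

**A correlated prior.** Let $n=2$, $s_1=\lambda=h_1=1$, $T=1$ and $b\ge1/5$. At $\nu=0$ and $\tau=20/3$, the lifted eigenvalues are the roots of $(t-4)(t^2+t-5/3)$. So $\alpha_0-\alpha_1=1$ and $\alpha_0\alpha_1=5/3$, which gives $V=1$ and $\Gamma=3/5$.

As a check, the unit query $m=m_1q_1+m_2\hat c$ has gain $(m_1+m_2)^2/(2m_1^2+2m_1m_2+3m_2^2)$. The maximum is $3/5$, attained at $m\propto2q_1+\hat c$. The query orthogonal to $c$ gains only $1/2$.

## 6 DISCUSSION

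**Why the problem is solvable.** At every exchange rate, $W^{-1}-\Pi=\rho\hat c\hat c^\top$ has rank one. This is why one extra coordinate is enough. It also means that changing $(\tau,\nu)$ changes each eigenvalue count by at most one. That bound gives the upper bound in (8) without convex duality, which the rank constraint makes unavailable.

**Limitations.** We work with the quadratic reward. Anonymous (2026) derive it from a max-min score under a condition (A3) on the realized posterior means, and we do not remove that condition from their derivation. The three scalars in (9) are determined implicitly, through (8). The algorithm is polynomial in $1/\epsilon$, and we do not know whether a dependence on $\log(1/\epsilon)$ is possible for all $T$. The case of several expensive directions remains open.

## A MATRIX FACTS USED IN THE PROOFS

Everything here holds for any positive definite $\Lambda$. A prime marks the same object built from $\Lambda+M$ with the same $(\tau,\nu)$.

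**The indefinite form.** Put $[u,v]=u^\top J^{-1}v$ and $Z=HJ^{-1}$. The map $Z$ is self-adjoint for this form, and $Z'=Z+MJ^{-1}$. By (3), the $x_j$ are mutually orthogonal for the form, with

$$[x_0,x_0]=-1,\quad Zx_0=-\alpha_0x_0,\qquad [x_j,x_j]=1,\quad Zx_j=\alpha_jx_j\quad(j\ge1).$$

On $\mathbb R^n$ the form equals $u^\top Wv$ and is positive definite. Hence $x_0\notin\mathbb R^n$.

**Traces.** Define $E:\mathbb R^n\to\mathbb R^{n+1}$ by $Eu=u+(\hat c^\top u)e$. Direct multiplication gives

$$H^{-1}=E\Lambda^{-1}E^\top+ee^\top/\tau,\qquad E^\top JE=\Pi,\qquad[\hat c-e,\hat c-e]=0.$$

These identities prove (4). They also give, for $u,v\in\mathbb R^n$,

$$[u,Z^{-1}v]=u^\top\Lambda^{-1}v,\qquad[u,Z^{-2}v]=u^\top\Lambda^{-1}\Pi\Lambda^{-1}v, \tag{10}$$

$$\operatorname{tr}(WM)=\operatorname{tr}Z'-\operatorname{tr}Z,\qquad g(M)=\operatorname{tr}Z^{-1}-\operatorname{tr}Z'^{-1}. \tag{11}$$

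Taking the determinant of $Z$ gives

$$\alpha_0\alpha_1\cdots\alpha_n=\tau\rho^{-2}\det\Lambda. \tag{12}$$

**Counting eigenvalues.** The $(e,e)$ entry of $H-tJ$ is $\tau+\rho t$. When it is nonzero, its Schur complement is

$$\Lambda-t\Pi-\chi_{\tau,\nu}(t)\,\hat c\hat c^\top,\qquad\chi_{\tau,\nu}(t)=\frac{\rho^2t^2}{\tau+\rho t}. \tag{13}$$

For $t>0$ and $\chi\in\mathbb R$, let $N_\chi(t)$ be the number of negative eigenvalues of $\Lambda-t\Pi-\chi\hat c\hat c^\top$. Rank-one interlacing gives

$$N_\chi(t)\le N_{\tilde\chi}(t)\le N_\chi(t)+1\qquad(\chi\le\tilde\chi). \tag{14}$$

By Sylvester's law of inertia:

- $N_0(t)$ counts the $s_j$ below $t$;
- $N_{\chi_{\tau,\nu}(t)}(t)$ counts the $\alpha_j$, $j\ge1$, below $t$;
- $N_{\rho t}(t)$ counts the eigenvalues of $W\Lambda$ below $t$.

For $t>0$, the number $\chi_{\tau,\nu}(t)$ lies in $(0,\rho t)$ and decreases in $\tau$. So $\alpha_1,\dots,\alpha_n$ are nondecreasing in $\tau$, and

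$$\lambda_{\min}(\Lambda)\le\alpha_1\le s_1\le\alpha_2\le\dots\le s_{n-1}\le\alpha_n. \tag{15}$$

**Dependence on $\tau$.** By (4),

$$\alpha_0-\alpha_1=\sum_{j=2}^n\alpha_j-\operatorname{tr}(W\Lambda),\qquad V=\sum_{j=2}^r\max(\ell,\alpha_j)+\sum_{j=r+1}^n\alpha_j-\operatorname{tr}(W\Lambda). \tag{16}$$

Both quantities are continuous and nondecreasing in $\tau$. As $\tau\to0$, (12) and (15) give $\alpha_0\to0$, so $\alpha_0-\alpha_1$ is eventually negative. As $\tau\to\infty$, (12) and the bound $\alpha_0\le n\alpha_n$ give $\alpha_n\to\infty$. Since $r<n$, both quantities in (16) then tend to infinity.

Finally, (15) and (16) show that on $\mathcal C_\ell$,

$$\lambda_{\min}(\Lambda)\le\alpha_j\le n\big(T+\nu b+\operatorname{tr}(W\Lambda)\big)\qquad(0\le j\le n). \tag{17}$$

## B PROOFS

### B.1 Proof of Proposition 1

Under any policy, the posterior is Gaussian with covariance $\sigma^2(\Lambda+M)^{-1}$, where $M$ is the sum of the outer products of the realized queries. Conditioning $z^\top Pz$ on the history gives

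$$\mathbb E[\mu^\top P\mu]=\mu^{(0)\top}P\mu^{(0)}+p\sigma^2\,\mathbb E\,g(M).$$

Each realized $M$ lies in some $\mathcal M_T$, which proves the upper bound.

Conversely, let $M\in\mathcal M_T$. We first raise its trace to $T$ within $\mathcal M_T$, without lowering the gain.

- If $T\ge2$, add a multiple of $vv^\top$ with $0\ne v\perp\hat c$. Choose $v$ in the range of $M$ when $\operatorname{rank}M\ge2$.
- If $T=1$, write $M=mm^\top$ and $v=\Pi m+(\hat c^\top m)h$. The Schur complement of $\Lambda+M$ on $\hat c^\perp$ is $S+vv^\top/(1+a(M)/\lambda)$. Move $m$ in the direction $v$, or in any direction of $\hat c^\perp$ if $v=0$, until $\|m\|=1$. This preserves $a(M)$ and can only increase the Schur complement.

By the Schur–Horn theorem, a positive semidefinite matrix of trace $T$ and rank at most $T$ is a sum of $T$ outer products of unit vectors. The rotations of Bendel & Mickey (1978) find them in $O(n^3+Tn)$ operations; see Anonymous (2026, Lemma 3 and Appendix C). Their total price is $\kappa T+\|c\|^2a(M)\le B$. □

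### B.2 Proof of Proposition 2

Write $K=K_{\mathcal I}$ and $F=F_{\mathcal I}$. The matrix $K$ has $|\mathcal I|$ positive eigenvalues and one negative eigenvalue, and $e^\top Ke<0$. Its Schur complement $F$ is therefore positive semidefinite of rank $|\mathcal I|\le r-1$.

Let $Z_1=Z+FJ^{-1}$ and $X=\operatorname{span}(x_0,\,x_j:j\in\mathcal I)$. The range of $F$ lies in $X$. So $X$ is invariant under $Z_1$, and $Z_1x_i=\alpha_ix_i$ for every $i\ge1$ outside $\mathcal I$.

On $X$ we have $KJ^{-1}=\ell-Z$. Hence on $X$ the map $Z_1-\ell=(F-K)J^{-1}$ takes values in the line spanned by $Ke$. So $Z_1|_X$ has the eigenvalue $\ell$ with multiplicity at least $|\mathcal I|$. Its remaining eigenvalue must be the negative eigenvalue $-\omega$ of $Z_1$, with eigenvector $Ke$.

We have $\omega\ge\alpha_0$, because $\alpha_0=\sup\{t:H+tJ\succ0\}$ is nondecreasing in $H$. By (11),

$$V-\operatorname{tr}(WF)=\omega-\alpha_1\ge0,\qquad\Gamma-g(F)=\frac1{\alpha_1}-\frac1\omega .$$

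The vector $u$ lies in $\mathbb R^n$, and it is nonzero because $[x_1,u]=1$. Thus $M\succeq0$, $\operatorname{rank}M\le r$ and $\operatorname{tr}(WM)=V$.

It remains to compute the gain. The plane $U=\operatorname{span}(x_1,Ke)$ contains $u$. Adding the last term of (7) therefore keeps $U$ invariant and does not change the induced map on the quotient by $U$. It raises the trace on $U$ from $\alpha_1-\omega$ to $0$. The inverse of an invertible traceless $2\times2$ matrix is traceless. By (11), the added gain is $1/\alpha_1-1/\omega$, so $g(M)=\Gamma$. □

### B.3 Every admissible level is achievable

**Lemma 6.** *If $\ell$ is admissible, then $g_T\ge\inf_{\mathcal C_\ell}\Gamma$.*

*Proof.* Fix $\nu_1>0$. Let $\Omega$ be the set of tuples $(\tau,\nu,x_0x_0^\top,\dots,x_nx_n^\top)$, where $(\tau,\nu)\in\mathcal C_\ell$, $\nu\le\nu_1$ and $(x_j)$ is any eigenbasis. By (17), (12) and (3), $\Omega$ is compact.

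We claim that $\Omega$ is connected. A compact metric space that maps continuously onto a connected metric space, with connected fibres, is connected. We apply this twice.

First, $\mathcal C_\ell\cap\{\nu\le\nu_1\}$ maps onto $[0,\nu_1]$, and its fibres are intervals by the monotonicity in (16). Second, $\Omega$ maps onto that set. Two eigenbases differ by an orthogonal transformation within each eigenspace. Signs do not affect outer products, so each fibre is a continuous image of a product of special orthogonal groups. This proves the claim.

The design (7) is a continuous function on $\Omega$, because the sum in $K_{\mathcal I}$ equals $\sum_{j=2}^r(\ell-\alpha_j)_+x_jx_j^\top$. By Proposition 2 it satisfies

$$\operatorname{tr}M=T-\nu\,(a(M)-b),\qquad g(M)\ge\inf_{\mathcal C_\ell}\Gamma. \tag{18}$$

If $a(M)\le b$ at a point with $\nu=0$, or $a(M)=b$ at any point, then $M\in\mathcal M_T$ and we are done.

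Otherwise connectedness gives $a(M)>b$ throughout $\Omega$. At $\nu=\nu_1$, (18) then gives $\operatorname{tr}M\le T$ and $a(M)\le b+T/\nu_1$. If this happens for every $\nu_1$, any limit point of these designs as $\nu_1\to\infty$ lies in $\mathcal M_T$ and has the required gain. □

### B.4 The form of a maximizer

**Lemma 7.** *Every maximizer $M$ in (1) has the form (9) for some $(\ell,\tau,\nu)$ and some eigenbasis. It satisfies $\operatorname{tr}M=T$ and $\nu(a(M)-b)=0$, and it moves the lifted spectrum as stated in Theorem 3. At these parameters, $V=T+\nu b$ and $\Gamma=g_T$.*

*Proof.* Write $Y=\Lambda+M$, $R=\operatorname{range}M$ and $k=\dim R$. By (2), $k\ge1$.

*Step 1 (multipliers).* Write $M=AA^\top$ with $A\in\mathbb R^{n\times T}$. Then $A$ maximizes $g(AA^\top)$ subject to $\|A\|_F^2\le T$ and $\|A^\top\hat c\|^2\le b$. If $b\ge T$ the second constraint is redundant, and we drop it and set its multiplier to zero.

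The constraints are convex and hold strictly at $A=0$. So there are multipliers $\eta,\xi\ge0$, satisfying complementary slackness, with

$$Y^{-1}\Pi Y^{-1}A=(\eta I+\xi\hat c\hat c^\top)A .$$

Suppose $\eta=0$. Multiplying on the left by $\hat c^\top Y$ gives $\xi\hat c^\top A=0$, and hence $\Pi Y^{-1}A=0$. Then $g(M)=\operatorname{tr}(\Pi Y^{-1}M\Lambda^{-1})=0$, contrary to (2).

So $\eta>0$. Put $\ell=\eta^{-1/2}$ and $\nu=\xi/\eta$. Then $\operatorname{tr}M=T$, $\nu(a(M)-b)=0$, and

$$\ell^2Y^{-1}\Pi Y^{-1}u=Wu\qquad(u\in R). \tag{19}$$

Since $\Pi$ has rank $n-1$, this gives $k\le r$.

If both constraints are present and active, then $0<a(M)<\operatorname{tr}M$, so their gradients $2A$ and $2\hat c\hat c^\top A$ are linearly independent. The second-order necessary condition therefore applies in all cases (Nocedal & Wright, 2006, Theorem 12.5). We use it in the following form, valid for any factor $A$ of $M$.

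> (SO) Along a smooth curve of factors through $A$ on which the trace and the expensive weight are stationary at $A$, the second derivative of $g(\cdot)-\ell^{-2}\operatorname{tr}(W\,\cdot)$ at $A$ is nonpositive.

*Step 2 (an invariant subspace).* Choose

$$\tau=\rho\ell+\rho^2\ell^2\,\hat c^\top(Y+\ell\Pi)^{-1}\hat c .$$

Then (13), applied to $Y$ at $t=-\ell$, is singular. Hence $\alpha_0'=\ell$.

Let $u\in R$. The number $[v,(\ell^2Z'^{-2}-1)u]$ vanishes for $v\in\mathbb R^n$, by (10) and (19). It vanishes for $v=x_0'$ by self-adjointness. These vectors span $\mathbb R^{n+1}$, so $Z'^2u=\ell^2u$. The eigenspace of $Z'$ for $-\ell$ is a line, so

$$(Z'-\ell)X=\operatorname{span}(x_0'),\qquad\text{where }X=R\oplus\operatorname{span}(x_0'). \tag{20}$$

Thus $X$ is invariant under $Z'$. The eigenvalues of $Z'|_X$ are $-\ell$, once, and $\ell$, $k$ times.

The range of $Z'-Z$ lies in $X$. So $X$ is also invariant under $Z$, and the two maps agree on the quotient by $X$. The quotient has only positive eigenvalues, so $x_0\in X$. The map $Z$ is diagonalizable, and the form is positive definite on each eigenspace with a positive eigenvalue. We can therefore choose the eigenbasis so that

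$$X=\operatorname{span}(x_0,\,x_j:j\in\mathcal I),\qquad|\mathcal I|=k.$$

For $i\ge1$ outside $\mathcal I$, the vector $x_i$ is orthogonal to $X$ for the form. Hence $MJ^{-1}x_i=0$ and $Z'x_i=\alpha_ix_i$.

The map $(M-K_{\mathcal I})J^{-1}$ vanishes on these $x_i$ and equals $Z'-\ell$ on $X$. The map $2\ell\,x_0'x_0'^\top J^{-1}$ does the same. Therefore

$$K_{\mathcal I}=M-2\ell\,x_0'x_0'^\top .$$

Since $Me=0$ and $e^\top x_0'\ne0$, formula (5) gives $F_{\mathcal I}=M$. Since $x_0'\notin R$, the matrix $K_{\mathcal I}$ has $k$ positive eigenvalues, so $\alpha_j<\ell$ for every $j\in\mathcal I$. It remains to identify $\mathcal I$.

*Step 3 (if $k<T$, every floor below $\ell$ is used).* Suppose $k<T$ and $\alpha_i<\ell$ for some $i\ge1$ outside $\mathcal I$. Add a multiple of $x_0'$ to $x_i$ to obtain $v\in\mathbb R^n$. Choose $A$ with a zero column, and replace that column by $\theta v$. The design becomes $M+\theta^2vv^\top$. By (10), the second derivative in (SO) is

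$$2\,[v,(Z'^{-2}-\ell^{-2})v]=2(\alpha_i^{-2}-\ell^{-2})>0,$$

a contradiction.

*Step 4 (the lowest floors are used first).* Suppose $\alpha_i<\alpha_j$, with $j\in\mathcal I$ and $i\ge1$ outside $\mathcal I$. Put $y=J^{-1}x_j$. By (20),

$$(\alpha_j-\ell)x_j+My\in\operatorname{span}(x_0'). \tag{21}$$

The vector $x_j$ is not a multiple of $x_0'$, since the form has opposite signs on them. So $My\neq0$. Let

$$u=\frac{My}{\sqrt{y^\top My}},\qquad M_1=M-uu^\top,\qquad Z_1=Z+M_1J^{-1}.$$

Then $M_1\succeq0$ has rank $k-1$, and $M_1y=0$. We may take $u$ to be a column of $A$. Both $x_i$ and $x_j$ are eigenvectors of $Z_1$, with eigenvalues $\alpha_i$ and $\alpha_j$.

The plane $U=\operatorname{span}(u,x_0')$ is invariant under $Z'$, with eigenvalues $\pm\ell$. It is therefore invariant under $Z_1$, with the same quotient map. By (21) it contains $x_j$. So the eigenvalues of $Z_1|_U$ are $\alpha_j$ and the negative eigenvalue $-\omega$ of $Z_1$. By (11),

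$$[u,u]=\omega-\alpha_j,\qquad g(M)-g(M_1)=\frac1{\alpha_j}-\frac1\omega .$$

Let $v\in\mathbb R^n$ satisfy $[v,v]=[u,u]$. The Sherman–Morrison formula and (10) give

$$g(M_1+vv^\top)-g(M)=\frac{[v,Z_1^{-2}v]}{1+[v,Z_1^{-1}v]}-\frac1{\alpha_j}+\frac1\omega=\frac{[v,Qv]}{1+[v,Z_1^{-1}v]},$$

where $Q=(Z_1^{-1}-1/\alpha_j)(Z_1^{-1}+1/\omega)$. The map $Q$ is self-adjoint for the form and vanishes on $U$. Also $[x_i,Qx_i]>0$, because $\alpha_i<\alpha_j$.

Add a multiple of $x_0'$ and then a multiple of $u$ to $x_i$, and rescale. This produces $w\in\mathbb R^n$ with $[u,w]=0$, $[w,w]=[u,u]$ and $[w,Qw]>0$. Set

$$v_\theta=u\cos\theta+w\sin\theta,\qquad M_\theta=M_1+v_\theta v_\theta^\top .$$

Then $\operatorname{tr}(WM_\theta)$ is constant, and $g(M_\theta)-g(M)$ equals $\sin^2\theta$ times a smooth positive function. With $u_c=\hat c^\top u$ and $w_c=\hat c^\top w$,

$$a(M_\theta)-a(M)=\sin\theta\,\big(2u_cw_c\cos\theta+(w_c^2-u_c^2)\sin\theta\big).$$

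If $u_cw_c\ne0$, this vanishes at some $\theta$ with $\sin\theta\ne0$. That $M_\theta$ has the same trace and expensive weight as $M$, rank at most $k$, and a larger gain, which is impossible. If $u_cw_c=0$, the expensive weight and the trace are both stationary at $\theta=0$, and (SO) fails.

*Conclusion.* By Steps 3 and 4, after reordering equal eigenvalues, $\mathcal I=\{1\le j\le r:\alpha_j<\ell\}$. Since $1\in\mathcal I$ and $\alpha_0'=\ell$, (11) gives $V=\operatorname{tr}(WM)=T+\nu b$ and $\Gamma=g(M)$. □

### B.5 Proof of Theorem 3

Let $M$ be a maximizer, with parameters $(\ell^\star,\tau^\star,\nu^\star)$ from Lemma 7.

**Lemma 8.** *The following statements hold.*

1. *$\Psi(\ell^\star)\le g_T$, and $(\tau^\star,\nu^\star)\in\mathcal C_{\ell^\star}$.*
2. *Every $\ell\le\ell^\star$ is admissible.*
3. *For all $(\tau,\nu)$, if $V(\ell^\star,\tau,\nu)\ge T+\nu b$, then $\Gamma(\ell^\star,\tau,\nu)\ge g_T$.*

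*Proof.* Define the spectral shift $\zeta_\chi(t)=N_\chi(t)-N'_\chi(t)$. Since $M\succeq0$ has rank at most $r$,

$$0\le\zeta_\chi\le\min(r,N_\chi).$$

When $\chi$ changes, (14) shows that $N_\chi$ and $N_\chi'$ each move by at most one, and in the same direction. So $\zeta_\chi$ moves by at most one.

At $\chi^\star=\chi_{\tau^\star,\nu^\star}(t)$, Lemma 7 determines the shift. For $t>\ell^\star$ it is zero. For $t<\ell^\star$ it is $\min(r,N_{\chi^\star})$, so either $\zeta_{\chi^\star}=r$ or $N'_{\chi^\star}=0$. Consequently, for every $\chi$,

$$\zeta_\chi(t)\le1\quad(t>\ell^\star),\qquad\zeta_\chi(t)\ge\min(r,N_\chi(t))-1\quad(t<\ell^\star). \tag{22}$$

*Part 1.* We have $N_0'\le N'_{\chi^\star}$. The two alternatives above therefore give $\zeta_0\ge\min(r-1,N_0)$ for $t<\ell^\star$. The gain is the decrease in the trace of the inverse Schur complement, so

$$g_T=\int_0^\infty\zeta_0(t)\,\frac{dt}{t^2}\ge\int_0^{\ell^\star}\min(r-1,N_0(t))\,\frac{dt}{t^2}=\Psi(\ell^\star).$$

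By (15), $\Psi(\ell^\star)\ge\sum_{j=2}^r(1/\alpha_j-1/\ell^\star)_+$. At the starred parameters $\Gamma=g_T$, so (6) forces $\alpha_0\ge\alpha_1$ there.

*Part 2.* For any $(\tau,\nu)$, (22) and (14) give

$$T+\nu b\ge\operatorname{tr}(WM)=\int_0^\infty\zeta_{\rho t}(t)\,dt\ge\int_0^{\ell^\star}\big(\min(r,N_{\rho t}(t))-1\big)_+dt\ge\sum_{j=2}^r(\ell^\star-\alpha_j)_+ .$$

Fix $\nu$ and $\ell\le\ell^\star$. By Appendix A there is a $\tau$ with $\alpha_0=\alpha_1$, and the display shows that $V\le T+\nu b$ at that $\tau$. Increasing $\tau$ preserves $\alpha_0\ge\alpha_1$ and sends $V$ continuously to infinity. So $\mathcal C_\ell$ has a point with this $\nu$.

*Part 3.* Fix $(\tau,\nu)$, and evaluate $N$ and $\zeta$ at $\chi=\chi_{\tau,\nu}(t)$. Define

$$f_1(t)=\mathbf 1_{t>\alpha_1}-\mathbf 1_{t>\alpha_0}+\sum_{j=2}^r\mathbf 1_{\alpha_j<t<\ell^\star},\qquad f_2(t)=\zeta(t)-\mathbf 1_{t>\alpha_0}+\mathbf 1_{t>\alpha_0'} .$$

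Both functions have compact support in $(0,\infty)$. The integrals of $f_1$ against $1$ and $t^{-2}$ are $V$ and $\Gamma$, at level $\ell^\star$. By (11), those of $f_2$ are $\operatorname{tr}(WM)$ and $g_T$. Their difference is

$$f_1-f_2=D-\mathbf 1_{t>\alpha_0'},\qquad D(t)=\begin{cases}\min(r,N)-\zeta,&t<\ell^\star,\\ \min(1,N)-\zeta,&t>\ell^\star.\end{cases}$$

By (22), $D$ takes values in $\{0,1\}$. So $f_1-f_2$ is nonnegative below $\alpha_0'$ and nonpositive above it. The same is true of $t^{-2}-\alpha_0'^{-2}$. Integrating the product gives

$$\Gamma-g_T\ \ge\ \frac{V-\operatorname{tr}(WM)}{\alpha_0'^2}\ \ge\ \frac{V-T-\nu b}{\alpha_0'^2}.\qquad\square$$

*Proof of the theorem.* By Lemma 8, $\ell^\star$ is admissible and $\Gamma\ge g_T$ on $\mathcal C_{\ell^\star}$. Equality holds at the point $(\tau^\star,\nu^\star)$, which lies in $\mathcal C_{\ell^\star}$. By Lemma 6, no admissible level has a larger infimum. This proves (8) and its attainment. The remaining assertions are Lemma 7. □

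### B.6 Proof of Corollary 4

If $B/\kappa$ is not an integer, every $b_T$ is positive. Suppose a maximizer has $M\hat c=0$, and let $R$ be its range. Complementary slackness gives $\nu=0$.

Let $u\in R$. Multiplying (19) by $\hat c^\top Y$ gives $0=\hat c^\top\Lambda u=-\lambda h^\top u$, so $R\perp h$. Applying $\Pi$ to (19) gives $\ell^2(S+M)^{-2}u=u$, and hence $Su=\ell u-Mu\in R$. So $R$ contains an eigenvector of $S$. Since the $s_j$ are distinct, some $q_j$ lies in $R$, which gives $h_j=0$, a contradiction.

For the last claim, take $\sigma=\kappa=\|c\|=\lambda=1$, $B=2$, $S=s\Pi$ and $\|h\|^2=s$. A schedule orthogonal to $c$ gains at most $\operatorname{tr}M/s^2\le2/s^2$. The single query $\hat c$ is affordable and changes the Schur complement to $S+hh^\top/2$, so it gains $1/(3s)$. The ratio is at least $s/6$, and $s$ is arbitrary. □

### B.7 Proof of Theorem 5

All exponents of $L$ below are absolute constants.

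*Step 1 (perturbation).* Move each $s_j$ and $h_j$ by at most $L^{-C}$, so that the gaps between the $s_j$ and the numbers $|h_j|$ are all at least $L^{-C-2}$. This changes $\Lambda$ by at most $L^{O(1)-C}$. By the resolvent identity it changes $g(M)$ by at most $L^{O(1)-C}$, uniformly over $M\succeq0$.

By (2), $g_T\ge L^{-3}$. For a large constant $C$ the change is therefore at most $\epsilon g_T$. From now on we work with the perturbed prior, with $L$ doubled.

*Step 2 (a good level).* Let $\ell\le\ell^\star$ and $(\tau,\nu)\in\mathcal C_\ell$. Since $V$ is nondecreasing in the level, Lemma 8 gives $\Gamma(\ell^\star,\tau,\nu)\ge g_T$. Since $\alpha_{j+1}\ge s_j$,

$$\Gamma(\ell^\star,\tau,\nu)-\Gamma(\ell,\tau,\nu)=\int_\ell^{\ell^\star}\#\{2\le j\le r:\alpha_j<t\}\,\frac{dt}{t^2}\le\Psi(\ell^\star)-\Psi(\ell).$$

If $\ell^\star\ge s_1$, take the largest grid level not exceeding $\ell^\star$. It is admissible, and the right-hand side is at most $\epsilon\max(L^{-3},\Psi(\ell^\star))\le\epsilon g_T$. If $\ell^\star<s_1$, take the level $s_1$, which has the same $V$ and $\Gamma$ as $\ell^\star$.

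In both cases some grid level $\ell$ is admissible and has $\Gamma\ge(1-\epsilon)g_T$ throughout $\mathcal C_\ell$. This level is at most $L^{O(1)}$. That follows from (16) when $r\ge2$, and from $\ell=s_1$ when $r=1$.

*Step 3 (conditioning).* By (12) and (17), the part of $\mathcal C_\ell$ with $\nu\le\nu_1$ lies in a box $L^{-O(1)}\le\tau\le L^{O(1)}$, $0\le\nu\le\nu_1$, which does not depend on $\ell$. On this box, $H$, $J$, their inverses and their parameter derivatives have norm at most $L^{O(1)}$. So all the $\alpha_j$ lie between $L^{-O(1)}$ and $L^{O(1)}$.

By (13), every positive solution of the secular equation

$$f(t):=\rho^2t^2\Big(\frac1\lambda+\sum_{j=1}^{n-1}\frac{h_j^2}{s_j-t}\Big)-\rho t=\tau$$

is an eigenvalue of $Z$. There is a solution in each of the $n$ intervals into which the $s_j$ cut $(0,\infty)$. These solutions are therefore $\alpha_1,\dots,\alpha_n$.

For a large constant $C'$, the $j$th pole term exceeds all other terms of the equation combined whenever $|t-s_j|\le L^{-C'}$. So each root is at distance at least $L^{-C'}$ from every pole. This has two consequences.

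- The lifted eigenvalues are separated by at least $L^{-O(1)}$. By first-order perturbation theory for $H^{1/2}J^{-1}H^{1/2}$, the $\alpha_j$ and $x_jx_j^\top$ are $L^{O(1)}$-Lipschitz on the box.
- The derivative $\partial_\tau\alpha_n=1/f'(\alpha_n)$, which is nonnegative, is at least $L^{-O(1)}$. By (16), $V$ grows in $\tau$ at least at this rate.

Hence $\mathcal C_\ell$ is the graph of an $L^{O(1)}$-Lipschitz function $\tau(\nu)$ on $[0,\nu_1]$. The denominators in (5) and (7) are at least $L^{-O(1)}$ in absolute value, because $|e^\top K_{\mathcal I}e|\ge\rho\ell$ and $[x_1,u]=1$. So the design (7) is $L^{O(1)}$-Lipschitz on the box, and $M(\nu)$ is $L^{O(1)}$-Lipschitz in $\nu$.

*Step 4 (accuracy and running time).* Suppose first that the bisections are exact. By (18), each of the three cases in line 3 of the algorithm gives $\operatorname{tr}M\le T$ and $a(M)\le(1+\epsilon)b$. By Step 2, $g(M)\ge(1-\epsilon)g_T$.

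By Step 3, $O(\log L)$ iterations of each bisection give these three inequalities up to an additive error $L^{-C''}$, for any prescribed constant $C''$. Dividing $M$ by $1+2\epsilon$ then makes it feasible. Since $g$ is concave and $g(0)=0$, this loses at most the same factor in gain. The resulting candidate has gain at least $(1-O(\epsilon))g_T$.

At the other grid levels we run the bisections for the same number of iterations in the same box. Formula (7) always returns a positive semidefinite matrix of rank at most $r$, so line 4 always yields a feasible candidate.

Since $\Psi\le L^2$, there are $O(\epsilon^{-1}\log L)$ grid levels. Each needs $O(\log^2L)$ evaluations, at a cost of $O(n^3)$ each. Summing over the at most $B/\kappa$ values of $T$ gives the stated bound. □
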